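# A Sharp Stepsize Threshold for Cesaro-Wardrop Equilibration in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what the randomization in the routing scheme of Borkar and Kumar does to its time-averaged delays. The routing stepsizes satisfy the usual conditions and $1/b(n+1)-1/b(n)\to2\theta<\infty$. Thus $\theta=1/(2c)$ for $b(n)=c/n$, and $\theta=0$ for slower power laws. We assume that the delay estimates are consistent, that the mean delays at a node differ by at most $W$, and that either $\theta>W$ or the delays can be forecast over bounded horizons. The last condition holds when the nodes share an update counter and the delays are Lipschitz.

We show that, almost surely and to first order, the logarithm of a routing probability is the cumulative delay advantage of its link, reflected at a floor set by the randomization. Consequently the average delay of a link in use asymptotically exceeds that of the best link by at most $W(W-\theta)^+/(W+\theta)$. Networks of three parallel links come arbitrarily close to this bound with positive probability.

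For networks with a shared counter and Lipschitz delays, convergence to Cesaro-Wardrop equilibria is therefore guaranteed exactly when $\theta\ge W$. This corrects the original convergence theorem, which has no such restriction.

**Keywords:** Delay adaptive routing, Cesaro-Wardrop equilibrium, replicator dynamics, projected stochastic approximation, reflection map, heteroclinic cycles.

## 1 Introduction

We examine the adaptive routing scheme of Borkar and Kumar [5], in which each node moves probability towards the outgoing links with lower estimated delay. The routing probabilities need not converge. The main theorem of [5] asserts that they nevertheless approach the set of Cesaro-Wardrop equilibria, at which a link is used only if its delay, averaged over the whole past, is minimal.

This property requires a long memory. A link that has been slow for a long time must stay out of use until it has made up its entire deficit, and the only record of that deficit is the smallness of its probability. But the scheme also adds a vanishing random perturbation to the probabilities, in order to drive them away from rest points that are not Wardrop equilibria. We ask how much of the record this perturbation erases, and what becomes of the equilibrium property.

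The answer depends on two numbers. One is a bound $W$ on the differences between mean delays at a node. The other is $\theta=\frac12\lim(1/b(n+1)-1/b(n))$, where $b(n)$ is the routing stepsize. We assume that this limit exists and is finite, and that the delay estimates are consistent. We also assume that delays can be forecast over bounded horizons, although (i) and (ii) below do not need this when $\theta>W$. We verify the forecasting assumption for networks with a common update counter and Lipschitz delays. For other networks it remains a hypothesis. The results are as follows.

**i)** *A reflection law* (Theorem 5.1). A link is ranked as though it could disown any initial part of its history, and be charged for that period the node's average delay plus $\theta$.

**ii)** *A bound on the departure from equilibrium* (Theorem 6.1). Almost surely, the average delay of a link in use asymptotically exceeds the minimum by at most
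$$W\,\frac{(W-\theta)^+}{W+\theta}.$$

**iii)** *Sharpness* (Theorem 8.1). No smaller constant is valid, even for three parallel links with linear delays. For $b(n)=c(n+1)^{-\alpha}$ with $\frac12<\alpha\le1$, Cesaro-Wardrop convergence holds in all common-counter Lipschitz networks with bound $W$ if and only if $\alpha=1$ and $2cW\le1$.

**iv)** *Tracking* (Theorem 5.2). For $\alpha<1$ the loss of memory brings a benefit. The node asymptotically does as well as any sequence of links that switches $o(t/\log t)$ times by time $t$.

In particular, Theorem 7.1 of [5] is false for some of the stepsizes it allows. The same examples contradict Theorem 8.1 of [5], which states that non-Wardrop rest points are not even subsequential limits.

For the noiseless replicator equation, the identity between log-probabilities and cumulative payoffs is classical, and it underlies the theory of its time averages [6], [9], [10]. In the stochastic versions of [8], [11], the noise in a coordinate vanishes with that coordinate, so no floor arises.

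Closest to our threshold are the shadowing theorems of Benaïm [2], [3]. They show that a stochastic approximation is asymptotic to a single trajectory when its noise decays faster than the flow contracts. For $b(n)=c/n$ this is also a comparison with $1/(2c)$. They do not describe the iterates when the comparison goes the other way, which is our main concern.

Closest to our examples is the work of Stone and Holmes [14] and Bakhtin [1] on noisy heteroclinic networks. From it we take the idea that additive noise limits the stay near a saddle to a logarithmic time. Bakhtin obtains limits in distribution, as a constant noise level tends to zero, for smooth flows with hyperbolic saddles. Our reflection law holds almost surely over the infinite horizon and assumes nothing about the limit sets. Escape from a single unstable point goes back to Pemantle [12]. A different constrained limit on the logarithmic scale, for deterministic mirror flows, appears in [4]. That a floor on the weights allows tracking is the idea of the fixed-share algorithm of Herbster and Warmuth [7].

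The proof measures each probability in units of $\sqrt{b(n)}$. Over one unit of time, the rescaled probability is multiplied by a factor determined by the delays, and then receives an error with bounded moments. This gives one half of the reflection law. For the other half we must show that a link with a persistent advantage leaves the floor promptly, although the projection at other faces of the simplex may push it down. A change of measure shows that the noise can lift the link, and the forecasts identify many times at which a lift will last.

Sections 2 and 3 give the definitions and assumptions, and Section 4 contains the estimates over one unit of time. Section 5 proves the reflection law and Section 6 the bound. Section 7 constructs the three-link networks, and Section 8 uses them to prove sharpness.

## 2 Cesaro-Wardrop equilibria

Fix a node and a destination, with $d\ge2$ outgoing links. We refer to this pair simply as a node. Let $\mathcal P$ be the simplex of probability vectors in $\mathbb R^d$, and let $\gamma$ be the uniform vector. After $n$ updates the node holds $q(n)\in\mathcal P$, and it routes packets according to
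$$p(n)=(1-\epsilon)q(n)+\epsilon\gamma,\qquad 0<\epsilon<1 .$$
Let $D_j(n)\in[0,N]$ be the mean delay via link $j$ under the routing probabilities then in force throughout the network. Here $N$ is the time-out.

As in [5], time is measured by the stepsizes. Put
$$t(n)=\sum_{m<n}b(m),\qquad n(t)=\max\{n:t(n)\le t\}.$$
Square brackets refer to this time scale, so that $q[t]=q(n(t))$, $D[t]=D(n(t))$, and so on.

Suppose for the moment that all nodes use the same counter. Let $\mathbf q$ collect their vectors, and let the mean delays be continuous functions $D(\mathbf q)$. The associated ODE consists of one replicator equation for each node:
$$\dot q_j=q_j\big(q\cdot D(\mathbf q)-D_j(\mathbf q)\big).\tag{1}$$

**Definition** [5]. A pair $(\mathbf q,\nu)$ is a *Cesaro-Wardrop equilibrium* if $\nu$ is an invariant probability measure of (1) and, at every node, $q_j>0$ implies $\int D_j\,d\nu=\min_l\int D_l\,d\nu$.

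Let $\nu(t)$ be the empirical measure of $\mathbf q[\cdot]$ on $[0,t]$. *Cesaro-Wardrop convergence* means that every limit point of $(\mathbf q[t],\nu(t))$ is such an equilibrium. The linear interpolation used in [5] gives the same limit points.

To measure the failure of the delay condition, put $\bar D_j[t]=\frac1t\int_0^tD_j[s]\,ds$ and
$$\mathrm{gap}=\sup_{0<\kappa\le1/d}\ \limsup_{t\to\infty}\ \max_{j:\,q_j[t]\ge\kappa}\Big(\bar D_j[t]-\min_l\bar D_l[t]\Big).\tag{2}$$
By compactness, this is the supremum of $\int D_j\,d\nu-\min_l\int D_l\,d\nu$ over all limit points and all $j$ with $q_j>0$. Definition (2) uses only the node's own counter, so it also makes sense in an asynchronous network.

## 3 The algorithm and the assumptions

For $y\in\mathbb R^d$, let $\tilde y$ denote its first $d-1$ coordinates. Let $\Gamma$ be the Euclidean projection onto $Q=\{\tilde q:q\in\mathcal P\}$, and put $f_j(q,x)=q_j(q\cdot x-x_j)$. The Flow Adaptation Scheme of [5] is
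$$\tilde q(n+1)=\Gamma\Big(\tilde q(n)+b(n)\tilde f(q(n),x(n))+b(n)\xi(n)\Big).\tag{3}$$
(The factor $b(n)$ before $\xi(n)$ is missing from display (4) of [5], but is present in its analysis in Sections 7 and 8.)

Here $x(n)\in[0,N]^d$ is the vector of delay estimates. The processes $q(n)$ and $x(n)$ are adapted to a filtration $\{\mathcal F_n\}$. The vector $\xi(n)$ is $\mathcal F_{n+1}$-measurable, independent of $\mathcal F_n$, and uniform on the unit ball of $\mathbb R^{d-1}$.

Throughout the paper the stepsizes are positive and nonincreasing, and
$$\sum_nb(n)=\infty,\qquad\sum_nb(n)^2<\infty,\qquad\frac1{b(n+1)}-\frac1{b(n)}\to2\theta\in[0,\infty).\tag{4}$$
Define the *floor* $\delta(n)=\sqrt{b(n)}$, and let $\ell(n)=-\log\delta(n)$. Then $\ell(n+1)-\ell(n)=(\theta+o(1))b(n)$. Also $b(n)t(n)\to0$ by Kronecker's lemma. Hence
$$\ell[k+1]-\ell[k]\to\theta,\qquad \ell[t]=\theta t+o(t),\qquad\delta[t]^2=o(1/t).\tag{5}$$

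The *cumulative advantage* of link $j$ is
$$G_j[t]=\int_0^t\big(q[s]\cdot D[s]-D_j[s]\big)\,ds .$$
The rest of the network enters only through the following assumptions.

**(A1)** Almost surely $x(n)-D(n)\to0$. There is a constant $W>0$ with $|D_j(n)-D_l(n)|\le W$ for all $j,l,n$.

The first part is the conclusion of the analysis of the delay estimates in [5, Section 6]. We prove it directly for our examples. The second part always holds with $W=N$, and it makes each $G_j$ Lipschitz with constant $W$.

**(A2)** For each $j$ and each integer $u\ge0$, there are $\mathcal F_{n(k)}$-measurable random variables $\hat g_{k,u}$ such that
$$G_j[k+u+1]-G_j[k+u]-\hat g_{k,u}\to0\quad\text{a.s. as }k\to\infty .$$

This is what an ODE approximation with unique solutions provides.

We call a network *regular* if its finitely many nodes run (3) with a common counter, stepsize sequence and filtration, the mean delays are Lipschitz functions of $\mathbf q$, and (A1) holds at every node. Lemma 4.3 shows that regular networks satisfy (A2).

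## 4 Convergence analysis: Preliminaries

*Window* $k$ consists of the steps $n(k)\le n<n(k+1)$. Put $\mathcal G_k=\mathcal F_{n(k)}$. We consider only $k\ge k_0$, where $b(n(k_0))(N+1)\le\frac12$. The stepsizes in such a window sum to a number in $[\frac12,\frac32]$, and $\delta[k]/\delta[k+1]$ is bounded by (5). The letter $C$ denotes constants that may change from line to line.

### 4.1 The effect of the noise over one window

Let $y(n(k))=q[k]$ and $y(n+1)=y(n)+b(n)f(y(n),x(n))$. This noiseless recursion uses the same estimates as (3), and it stays in $\mathcal P$. Put
$$\omega_k=\max_{n(k)\le n\le n(k+1)}\frac{|q(n)-y(n)|}{\delta[k]},\qquad g_j(n)=q(n)\cdot x(n)-x_j(n).$$

**Lemma 4.1.** *For every $r\ge1$ there is a constant $C_r$ with $E[\omega_k^r\mid\mathcal G_k]\le C_r$. In particular, $\omega_k=o(k^\eta)$ a.s. for every $\eta>0$. Moreover, for $n(k)\le n\le n(k+1)$,*
$$\Big|q_j(n)-q_j[k]\prod_{m=n(k)}^{n-1}\big(1+b(m)g_j(m)\big)\Big|\le C\omega_k\delta[k].\tag{6}$$

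**Proof:** Write $\delta=\delta[k]$, $b=b(n)$ and $w(n)=|\tilde q(n)-\tilde y(n)|$. The map $\Gamma$ is nonexpansive and fixes $\tilde y(n+1)$. Therefore
$$w(n+1)\le|\varphi+b\xi(n)|,$$
where $\varphi$ is $\mathcal F_n$-measurable and $|\varphi|\le(1+Cb)w(n)$.

Put $U=\delta^2+|\varphi|^2$ and $Z=2b\,\varphi\cdot\xi(n)+b^2|\xi(n)|^2$. Since $b\le\delta^2\le1$, we have
$$E[Z\mid\mathcal F_n]\le bU,\qquad Z^2\le9bU^2,\qquad|Z|\le3U.$$
For integer $r$, expanding $(U+Z)^r$ gives
$$E\big[(\delta^2+w(n+1)^2)^r\mid\mathcal F_n\big]\le(1+C_rb)\,(\delta^2+w(n)^2)^r .$$
The maximal inequality for nonnegative supermartingales now yields $P(\omega_k\ge K\mid\mathcal G_k)\le C_rK^{-2r}$ for every $r$. The moment bounds follow, and the Borel-Cantelli lemma gives the growth bound.

Let $y^\circ_j(n)$ be the term subtracted from $q_j(n)$ in (6). Then
$$(y_j^\circ-y_j)(n+1)=(1+bg_j(n))(y^\circ_j-y_j)(n)+b\,y_j(n)\,(q(n)-y(n))\cdot x(n).$$
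Hence $|y^\circ_j-y_j|\le C\omega_k\delta$ throughout the window, which proves (6). □

### 4.2 Lifting a link off the floor

**Lemma 4.2.** *For every $K>0$ there is a $p_K>0$ such that, for all $j$ and all $k$ beyond a deterministic index,*
$$P\big(q_j[k+1]\ge K\delta[k+1]\ \big|\ \mathcal G_k\big)\ge p_K .$$

**Proof:** Write $\delta=\delta[k]$. Let $\kappa$ be a constant to be chosen, and take $k$ so large that $2(d+1)\kappa\delta<1$. Starting from $q[k]$, define
$$y(n+1)=y(n)+b(n)f(y(n),x(n))+b(n)\kappa\delta\,(\gamma-y(n)).$$
We have $y_j(n+1)\ge(1-b(n)(N+1))y_j(n)+b(n)\kappa\delta/d$. So $y$ stays in $\mathcal P$, and $y_j(n(k+1))\ge c_0\kappa\delta$ with $c_0=c_0(d,N)>0$.

Put $\psi(n)=\kappa\delta(\tilde\gamma-\tilde y(n))$, so that $|\psi(n)|\le2\kappa\delta$. Let $P'$ have density
$$\mathcal L=\prod_{n=n(k)}^{n(k+1)-1}\big(1+(d+1)\,\psi(n)\cdot\xi(n)\big)$$
with respect to $P$. The covariance of $\xi(n)$ under $P$ is $I/(d+1)$, so $E'[\xi(n)\mid\mathcal F_n]=\psi(n)$. With $w=|\tilde q-\tilde y|$, nonexpansiveness gives
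$$E'[w(n+1)^2\mid\mathcal F_n]\le(1+Cb(n))w(n)^2+b(n)^2 .$$
Thus $E'[w(n(k+1))^2\mid\mathcal G_k]\le C\delta^2$, with $C$ independent of $\kappa$.

By Chebyshev's inequality we can fix $\kappa=\kappa(K)$ so that the event in the statement has conditional $P'$-probability at least $\frac12$. The window has at most $C/\delta^2$ steps, so $E[\mathcal L^2\mid\mathcal G_k]\le e^{C\kappa^2}$. The Cauchy-Schwarz inequality gives the claim with $p_K=\frac14e^{-C\kappa^2}$. □

### 4.3 Regular networks

**Lemma 4.3.** *In a regular network, let $\Phi_s$ be the flow of (1). Almost surely, for every $T$,*
$$\sup_{0\le s\le T}\big|\mathbf q[t+s]-\Phi_s(\mathbf q[t])\big|\to0\quad\text{as }t\to\infty.$$
*Consequently (A2) holds, and almost surely all limit points of $\nu(t)$ are invariant.*

**Proof:** The noiseless recursions of Section 4.1 form a perturbed Euler scheme for (1). Gronwall's inequality gives
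$$\sup_{0\le s\le1}\big|\mathbf q[k+s]-\Phi_s(\mathbf q[k])\big|\le C\max_{\rm nodes}\Big((1+\omega_k)\delta[k]+\sup_{n\ge n(k)}|x(n)-D(n)|\Big).\tag{7}$$
The right side tends to zero by (5), Lemma 4.1 and (A1). Since the flow is Lipschitz, the first claim follows.

For (A2), let $\hat g_{k,u}$ be the integral of $q\cdot D-D_j$ along $\Phi_s(\mathbf q[k])$ over $u\le s\le u+1$. Finally, for continuous $\phi$ and fixed $s$, the first claim gives $\int\phi\circ\Phi_s\,d\nu(t)-\int\phi\,d\nu(t)\to0$, as in [5, Lemma 7.2]. □

## 5 The reflection law

Define
$$R_j[t]=\max_{0\le s\le t}\big(-G_j[s]-\theta s\big)\ \ge0 .$$
This is the smallest nonnegative nondecreasing function that keeps $G_j+R_j$ above the line $-\theta t$. In other words, $G_j+R_j$ is the Skorokhod reflection of $G_j$ at that line.

**Theorem 5.1.** *Assume (A1), and either (A2) or $\theta>W$. Then almost surely, for every link $j$,*
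$$\log\max\{q_j[t],\delta[t]\}=G_j[t]+R_j[t]+o(t).\tag{8}$$

We prove this through two lemmas. Fix $j$, and set
$$z_k=\frac{q_j[k]}{\delta[k]},\qquad h_k=\ell[k+1]-\ell[k]+\sum_{n=n(k)}^{n(k+1)-1}\log\big(1+b(n)g_j(n)\big).$$
By (6),
$$z_{k+1}=e^{h_k}z_k+e_k,\qquad|e_k|\le C\omega_k,\tag{9}$$
where $h_k$ and $e_k$ are $\mathcal G_{k+1}$-measurable. There is a constant $H$ with $|h_k|\le H$. By (5) and (A1), almost surely
$$h_k=\theta+G_j[k+1]-G_j[k]+o(1).\tag{10}$$
Put $S_k=\sum_{v=k_0}^{k-1}h_v$ and $V_k=\log\max\{z_k,1\}$. Then $0\le V_k\le\ell[k]$, and (9) implies
$$V_{k+1}\ge V_k-H-\log(1+|e_k|).\tag{11}$$

Fix $\rho\in(0,1)$. Let $C_1>0$ bound $E[|e_k|\mid\mathcal G_k]$, and put
$$K_0=\frac{2C_1}{1-e^{-\rho/2}},\qquad K=1+\frac{K_0}{1-e^{-\rho/2}}.$$
For $0\le m\le\infty$ define the event
$$E_u(m)=\big\{z_u\ge K,\ \ |e_v|\le K_0e^{\rho(v-u)/2}\text{ for }u\le v<u+m\big\}.$$

**Lemma 5.1.**

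*(i) $P(E_u(\infty)\mid\mathcal G_{u-1})\ge p_K/2$ for all $u$ beyond a deterministic index.*

*(ii) $P(E_u(m)\setminus E_u(\infty)\mid\mathcal G_u)\le e^{-\rho m/2}$.*

*(iii) If $E_u(k-u)$ occurs and $S_v-S_u\ge\rho(v-u)$ for $u\le v\le k$, then $V_k\ge S_k-S_u$.*

**Proof:** Given $\mathcal G_u$, Markov's inequality shows that the bound on $|e_v|$ fails for some $v\ge u+m$ with probability at most $\frac12e^{-\rho m/2}$. This gives (ii). The case $m=0$ and Lemma 4.2 give (i). For (iii), iterate (9):
$$z_k=e^{S_k-S_u}\Big(z_u+\sum_{v=u}^{k-1}e_v\,e^{-(S_{v+1}-S_u)}\Big).\tag{12}$$
The sum has absolute value at most $K-1$, while $z_u\ge K$. □

Now divide time into blocks of $L$ windows. For $iL\ge k_0$, the growth lost in block $i$ is
$$\Lambda_i=\big(V_{iL}+S_{(i+1)L}-S_{iL}-V_{(i+1)L}\big)^+ .$$
Set $\Lambda_i=0$ for the earlier blocks.

**Lemma 5.2.** *Assume (A1) and (A2). For every $\eta>0$ and all sufficiently large $L$,*
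$$\limsup_{I\to\infty}\frac1{IL}\sum_{i<I}\Lambda_i\le\eta\quad\text{a.s.}$$

**Proof:** Choose positive integers $m_1$ and then $m_2$ such that
$$(1-p_K/2)^{m_1}\le\rho^2/3,\qquad m_1e^{-\rho m_2/2}\le\rho^2/3,$$
and put $m=m_1(m_2+1)$. Consider a late block. Relabel its times $0,\dots,L$, normalize $S_0=0$, and write $S_*=\min_{0\le u\le L}S_u$.

By (A2) and (10), there are $\mathcal G_0$-measurable forecasts $\hat h_u\in[-H,H]$ such that, almost surely, all but finitely many blocks satisfy $\max_{u<L}|h_u-\hat h_u|\le\rho$. Call such blocks *accurate*.

*Good times.* Put $\hat S_u=\sum_{v<u}(\hat h_v-2\rho)$. As in Pliss's lemma [13], call $u$ *good* if $\hat S_v\ge\hat S_u$ for $u\le v\le L$. The good times $u_1<u_2<\cdots$ are $\mathcal G_0$-measurable, and the last of them is $L$. The time $u_1$ minimizes $\hat S$ on $[0,L]$, and $u_{i+1}$ minimizes it on $[u_i+1,L]$. Hence $\hat S_{u_{i+1}}\le\hat S_{u_i}+H$.

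In an accurate block, each increment of $S$ exceeds that of $\hat S$ by an amount in $[\rho,3\rho]$. So every good time $u$ satisfies $S_v-S_u\ge\rho(v-u)$ on $[u,L]$, and
$$S_{u_i}\le S_*+mH+3\rho L\qquad\text{for }i\le m.\tag{13}$$

*Trials.* If there are at least $m$ good times, call $u_{i(m_2+1)}$, $1\le i\le m_1$, the *trial times*. For successive trial times $u<u'$, the event $E_u(m_2)$ belongs to $\mathcal G_{u'-1}$. By Lemma 5.1(i), the conditional probability that $E_u(m_2)$ fails at every trial time is at most $\rho^2/3$. By Lemma 5.1(ii), the conditional probability that $E_u(\infty)$ fails at every trial time is then at most $2\rho^2/3$.

Call the block *bad* if either of the following holds:

- there are at least $m$ good times, and $E_u(L-u)$ fails at every trial time $u$;
- $\sum_{v<L}|e_v|>\frac12e^{\rho L}$.

This event belongs to $\mathcal G_L$. For large $L$, its probability given $\mathcal G_0$ is at most $\rho^2$.

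*The loss in an accurate block that is not bad.* In such a block,
$$V_L\ge S_L-S_*-mH-3\rho L .\tag{14}$$
If there are at least $m$ good times, this follows from Lemma 5.1(iii) and (13). Otherwise (13) applies to the good time $L$, and the right side of (14) is nonpositive.

If $V_0+S_*<\rho L$, then (14) bounds the loss by $4\rho L+mH$. If $V_0+S_*\ge\rho L$, then $z_0=e^{V_0}$. In that case the sum in (12), with $u=0$ and $k=L$, has absolute value at most $\frac12e^{\rho L-S_*}\le z_0/2$, and the loss is at most $\log2$.

*Summation.* By (11), the loss in any block is at most $2HL+\sum_{v<L}|e_v|$. Multiply this bound by the indicator that the block is bad. The resulting variables are bounded in mean square. By the Cauchy-Schwarz inequality, their conditional means are at most $C\rho L$, with $C$ independent of $\rho$ and $L$. The strong law for martingale differences now bounds the limit superior in the statement by
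$$(4+C)\rho+\frac{mH+\log2}{L}.$$
Choose $\rho$ small and then $L$ large. □

**Proof of Theorem 5.1:** We first show that
$$V_k=S_k-\min_{k_0\le u\le k}S_u+o(k).\tag{15}$$
By (12),
$$z_k\le\Big(z_{k_0}+\sum_{v=k_0}^{k-1}|e_v|\Big)\exp\Big(S_k-\min_{k_0\le u\le k}S_u\Big).$$
The first factor grows at most polynomially, by Lemma 4.1. This proves the upper bound in (15).

Suppose that (A2) holds, and let $k_0\le u\le k$. Sum the definition of $\Lambda_i$ over the complete blocks in $[u,k]$. Use $V\ge0$ at the left end and (11) on the final incomplete block. By Lemma 5.2,
$$V_k\ge S_k-S_u-\eta k-o(k)$$
uniformly in $u$. Since $\eta$ is arbitrary, (15) follows.

Suppose instead that $\theta>W$, and take $\rho<\theta-W$. By (10), $h_k\ge\rho$ eventually, so $S$ is bounded below. For any $u_0$, Lemma 5.1(i) gives
$$P\Big(\bigcup_{u\ge u_0}E_u(\infty)\ \Big|\ \mathcal G_k\Big)\ge p_K/2$$
for all large $k$. By Lévy's zero-one law, this union has probability one. Thus $E_u(\infty)$ occurs for arbitrarily large $u$, and Lemma 5.1(iii) gives $V_k\ge S_k-O(1)$. Again (15) follows.

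Now substitute $S_k=\theta k+G_j[k]+o(k)$ in (15), and subtract $\ell[k]=\theta k+o(k)$. This gives (8) at integer times. By (6), the quantity $\max\{q_j,\delta\}$ changes by a factor of at most $C(1+\omega_k)$ within window $k$. So (8) holds at all times. □

Lemma 5.2 also allows a comparison with a changing choice of link.

**Theorem 5.2.** *Assume (A1) and (A2). For every $\eta>0$ there is a constant $C_\eta$ with the following property. Almost surely, for all large $t$, all finite families of nonoverlapping intervals $[u_a,v_a]\subset[0,t]$, and all links $j_a$,*
$$\sum_a\big(G_{j_a}[v_a]-G_{j_a}[u_a]\big)\le\sum_a\big(\ell[u_a]+C_\eta\big)+\eta t .$$

**Proof:** Apply Lemma 5.2 with $\eta/(2d)$ and the same $L$ for all links. Discard the time before $k_0$ and the incomplete blocks at the ends of each interval. This costs at most a constant per interval, and it increases $\ell[u_a]$ by at most a constant.

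For a remaining interval $[u,v]$, the bounds $V_u\ge0$ and $V_v\le\ell[v]$ give
$$S_v-S_u-(\ell[v]-\ell[u])\le\ell[u]+\sum_{u\le iL<v}\Lambda_i .$$
By (5) and (10), the left side differs from the increment of $G_{j_a}$ by $o(1)$ per window. Each window and each block is used at most once, so summing over the intervals proves the claim. □

For $b(n)=c(n+1)^{-\alpha}$ with $\alpha<1$, we have $\ell[t]=O(\log t)$. Theorem 5.2 then gives
$$\int_0^tq[s]\cdot D[s]\,ds\le\int_0^tD_{j(s)}[s]\,ds+o(t)$$
for every choice $j(\cdot)$, made in hindsight, with $o(t/\log t)$ switches.

## 6 The departure from Cesaro-Wardrop equilibrium

Theorem 5.1 identifies the Wardrop principle that the scheme does obey. Define the adjusted cumulative delay
$$F_j[t]=\min_{0\le s\le t}\Big\{\int_0^s\big(q[u]\cdot D[u]+\theta\big)\,du+\int_s^tD_j[u]\,du\Big\}=t\bar D_j[t]-R_j[t].$$

**Corollary 6.1.** *Under the hypotheses of Theorem 5.1, almost surely $G_l[t]\le o(t)$ for every $l$. Moreover, for every $\kappa>0$, along the times at which $q_j[t]\ge\kappa$,*
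$$F_j[t]=\min_lF_l[t]+o(t).$$

**Proof:** We have $F_l[t]=\int_0^tq\cdot D\,ds-(G_l[t]+R_l[t])$. By (8), the bracket is at most $o(t)$ for every $l$, and it equals $o(t)$ for $l=j$. Since $R_l\ge0$, both claims follow. □

The proofs of Lemma 7.3 and Theorem 7.1 in [5] replace $\log q_j[t]$ by $G_j[t]+o(t)$. The term $R_j[t]$ is what this step omits. We now bound its effect.

**Theorem 6.1.** *Assume (A1), and either (A2) or $\theta>W$. Then almost surely*
$$\mathrm{gap}\le W\,\frac{(W-\theta)^+}{W+\theta}.$$

**Proof:** Consider times $t\to\infty$ with $q_j[t]\ge\kappa$. By (8), $G_j[t]=-R_j[t]+o(t)$. Hence, for every $l$,
$$t\big(\bar D_j[t]-\bar D_l[t]\big)=G_l[t]-G_j[t]\le R_j[t]+o(t).$$
Let $s$ attain the maximum defining $R_j[t]$. Since $G_j$ is $W$-Lipschitz, $R_j[t]\le(W-\theta)^+s$. Also
$$\theta s+o(t)=G_j[t]-G_j[s]\le W(t-s),$$
so $s\le Wt/(W+\theta)+o(t)$. These three estimates give the result. □

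In particular, if $b(n)=c/(n+1)$ with $2cN<1$, then the gap vanishes at every node whose estimates are consistent, however asynchronous the network is.

## 7 A network with three links

Consider a single node with three parallel links, indexed modulo 3. Fix $W>0$ and $0<\sigma\le1/26$, and put
$$\lambda_1=\sigma^2W,\qquad\lambda_2=(1-\sigma)W,\qquad\lambda_3=W/2,\qquad\mu_i=W-\lambda_i .$$
Define the matrix $A$ by
$$A_{i+1,i}=0,\qquad A_{ii}=\lambda_i,\qquad A_{i-1,i}=W .$$
The mean delays will be $D(q)=Aq+d_0\mathbf 1$ for a constant $d_0$, so they differ by at most $W$.

At the vertex $\mathbf v_i$ of $\mathcal P$, the advantage of link $j$ is $B_{ji}=A_{ii}-A_{ji}$. Thus
$$B_{i+1,i}=\lambda_i,\qquad B_{ii}=0,\qquad B_{i-1,i}=-\mu_i .$$
This is a rock-paper-scissors matrix, with
$$\frac{\lambda_1\lambda_2\lambda_3}{\mu_1\mu_2\mu_3}=\frac{\sigma}{1+\sigma}<1.\tag{16}$$

### 7.1 The packets and the delay estimates

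We realize these delays through interference between consecutive packets. Packet $n$ is sent on a link $J_n$ drawn from $p(n)$. Its delay is $\Delta_n=M_{J_nJ_{n-1}}$, where $J_{-1}$ is arbitrary and
$$M=\frac{A-\epsilon A\gamma\mathbf 1^T}{1-\epsilon}+d_0\mathbf 1\mathbf 1^T .$$
Then $Mp=Aq+d_0\mathbf 1$, as required. If $N>W(1+\epsilon)/(1-\epsilon)$, we can choose $d_0$ so that all entries of $M$ lie in $(0,N)$.

Each packet is acknowledged before the next is sent. To obtain this in the continuous-time model of [5], take i.i.d. interarrival times that exceed $N$, and independent acknowledgment transit times below $N-\max M_{jl}$, both with densities.

We use the Delay Estimation Scheme of [5]. The estimates start at zero. If packet $n$ is sample number $m=0,1,\dots$ of link $j$, then
$$x_j(n)=(1-a(m))\,x_j(n-1)+a(m)\Delta_n,$$
and the other estimates are unchanged. The update (3) follows.

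Here $a$ is any nonincreasing sequence in $(0,1]$ with $\sum a(m)^2<\infty$ and $b(m)/a(m)\to0$. One always exists: take $a(n)=\min\{1,\min_{m\le n}\kappa_mb(m)\}$ with $\kappa_m\uparrow\infty$ slowly enough. The choices $b(n)=c(n+1)^{-\alpha}$ and $a(n)=(n+1)^{-\beta}$, with $\frac12<\beta<\alpha\le1$, meet all the stepsize conditions of [5].

**Lemma 7.1.** *For every $\eta>0$,*
$$P\Big(\sup_{n\ge n'}|x(n)-D(q(n))|>\eta\ \Big|\ \xi(0),\xi(1),\dots\Big)\to0\quad\text{as }n'\to\infty,$$
*uniformly in the sequence $\xi$. In particular, the network is regular.*

**Proof:** Condition on $\xi$. No constant below depends on it. Fix $j$, and let $n_0<n_1<\cdots$ be the packets sent on link $j$, so that $n_m\ge m$. Given the past at $n_m$, the spacing $n_{m+1}-n_m$ is dominated by a geometric variable with parameter $\epsilon/3$. Each later step moves $q$ by at most $Cb(m)$. Therefore
$$\beta_m=\max_{n_m\le n\le n_{m+1}}|D_j(q(n))-D_j(q(n_m))|$$
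has conditional second moment at most $Cb(m)^2$.

If the routing vector were frozen at $p=p(n_m)$, then $J_{n_{m+1}-1}$ would have law $p$. Indeed, it would equal $j$ with probability $p_j$, and $l\ne j$ with probability $\sum_{s\ge0}(1-p_j)^sp_lp_j=p_l$. The actual and frozen choices can be coupled up to $n_{m+1}$ with failure probability at most
$$C\sum_{s\ge1}s\,b(m)(1-\epsilon/3)^{s-1}\le Cb(m).$$
So the conditional mean of $\Delta_{n_{m+1}}$ is $D_j(q(n_m))+O(b(m))$.

It follows that $\chi_m=x_j(n_m)-D_j(q(n_m))$ satisfies
$$\chi_{m+1}=(1-a(m+1))\chi_m+a(m+1)r_m+\zeta_m .$$
Here $|r_m|\le Cb(m)/a(m+1)\to0$, and the $\zeta_m$ are martingale differences with conditional variances at most $Ca(m+1)^2$. Summation by parts gives, for $m\ge m'$,
$$|\chi_m|\le N\prod_{m'<i\le m}(1-a(i))+\sup_{i\ge m'}|r_i|+2\sup_{i\ge m'}\Big|\sum_{l=m'}^{i}\zeta_l\Big| .$$
By Doob's inequality, $\sum a=\infty$ and $\sum(a^2+b^2)<\infty$, the quantity $\sup_{i\ge m}(|\chi_i|+\beta_i)$ tends to zero in probability, uniformly in $\xi$. It bounds the estimation error of link $j$ at all times $n\ge n_m$. Since $n_m$ is dominated by a sum of $m+1$ geometric variables, the lemma follows. □

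### 7.2 Attraction to the boundary

Let $\Omega_\partial$ be the event that $q(n)$ approaches the boundary $\partial\mathcal P$.

**Lemma 7.2.** *We have $P(\Omega_\partial)>0$. Almost surely on the complement, $q(n)$ converges to the interior rest point $q^*$ of (1).*

**Proof:** We use the classical Lyapunov function for rock-paper-scissors [9], [15]. By (16), the cyclic equations
$$\mu_{i+1}c_{i+1}=\lambda_ic_i+1$$
have a positive solution. Put $B'=B\,\mathrm{diag}(c_1,c_2,c_3)$, so that $B'+B'^T=I-\mathbf 1\mathbf 1^T$. Again by (16), the equations
$$\mu_{i+1}c_{i+1}\pi_{i+1}=\lambda_{i-1}c_{i-1}\pi_{i-1}+1$$
have a positive solution. After normalization, $\pi\in\mathcal P$ and $B'\pi$ is a multiple of $\mathbf 1$.

Let $Z=\sum_iq_i/c_i$, $y_i=q_i/(c_iZ)$ and $\Psi(q)=\prod_iy_i^{\pi_i}$. The function $\Psi$ vanishes exactly on $\partial\mathcal P$. Its unique maximum is at the point $q^*$ where $y=\pi$. Along interior solutions of (1),
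$$\frac d{dt}\log\Psi=Z\,(\pi-y)\cdot B'y=-\frac Z2\,|y-\pi|^2 .$$
For $0<\psi<\Psi(q^*)$, the map $\Phi_1$ therefore sends the compact set $\{\Psi\le\psi\}$ into $\{\Psi<\psi\}$. So $q[k]$ cannot leave this set once the errors in (7) stay below a threshold depending on $\psi$.

If $q(n)\not\to q^*$, it follows that $\psi_\infty=\limsup_k\Psi(q[k])<\Psi(q^*)$. Some limit point $q'$ satisfies $\Psi(q')\le\psi_\infty=\Psi(\Phi_1q')$, which forces $\psi_\infty=0$. This proves the second claim.

Suppose now that $q(n)\to q^*$ almost surely. Choose $\rho>0$ so that the ball of radius $2\rho$ about $\tilde q^*$ lies in $Q$, and so that $|\tilde f(q,x)|\le\frac18$ on this ball whenever $|x-D(q)|\le\rho$. Let $\Xi_k$ be the event that $\xi_1(n)\ge\frac12$ for $n(k-\rho)\le n<n(k)$. It has positive probability.

Fix $\rho'\in(0,\rho)$. Given $\Xi_k$, each of the following has probability tending to one as $k\to\infty$:

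- $|\tilde q[k-\rho]-\tilde q^*|\le\rho/8$, because this event is independent of $\Xi_k$;
- $|x(n)-D(q(n))|\le\rho'$ for all $n\ge n(k-\rho)$, by Lemma 7.1;
- $\omega_v\delta[v]\le\rho'$ for all $v\ge k$, by Lemma 4.1 and $\sum_v\delta[v]^4<\infty$.

On these events and $\Xi_k$, the iterates stay in the ball during $[k-\rho,k]$, and their first coordinate increases by at least $\frac38\rho-o(1)$. Hence $|\tilde q[k]-\tilde q^*|\ge\rho/8$. So $\Psi(q[k])\le\psi$ for some $\psi<\Psi(q^*)$ that depends only on $\rho$.

If $\rho'$ is small and $k$ is large, (7) keeps the iterates in $\{\Psi\le\psi\}$ at all later integer times. This contradicts almost sure convergence to $q^*$. □

### 7.3 The cycle

**Lemma 7.3.** *Almost surely on $\Omega_\partial$, there are integers $\tau_1<\tau_2<\cdots$ and links $i_r$, with $i_{r+1}=i_r+1$, such that:*

*(i) $T_r=\tau_{r+1}-\tau_r\to\infty$, $\ q_{i_r}[\tau_r]\ge\frac12$, and $q_{i_r+1}[\tau_r]\to0$;*

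*(ii) for each $\rho>0$, the time in $[\tau_r,\tau_{r+1}]$ spent at distance more than $\rho$ from $\mathbf v_{i_r}$ is bounded in $r$.*

**Proof:** On the edge joining $\mathbf v_i$ and $\mathbf v_{i+1}$, equation (1) reads
$$\dot q_{i+1}=q_iq_{i+1}(\lambda_iq_i+\mu_{i+1}q_{i+1}).$$
A solution in $\partial\mathcal P$ is therefore either a vertex or a single passage from some $\mathbf v_i$ to $\mathbf v_{i+1}$. By Lemma 4.3, every sequence of shifts $q[s_n+\cdot]$ with $s_n\to\infty$ has a subsequence converging locally uniformly to such a solution.

Fix a small $\rho$. Every late time at which $q$ is at distance at least $\rho$ from all the vertices thus lies in an interval of bounded length during which $q$ follows one such passage. Between passages, $q$ stays near a single vertex.

There are infinitely many passages. Otherwise $q$ would converge to some $\mathbf v_i$, giving $G_{i+1}[t]/t\to\lambda_i>0$, contrary to Corollary 6.1. Mark each late passage by the first integer time at which the coordinate of the vertex being approached is at least $\frac12$. These marks have the stated properties. In particular $T_r\to\infty$, because no limiting solution contains two passages. □

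Each vertex is a rest point that is not a Wardrop equilibrium, since $D_{i+1}(\mathbf v_i)<D_i(\mathbf v_i)$. We obtain the following counterexample to [5, Theorem 8.1].

**Corollary 7.1.** *For every stepsize sequence satisfying (4), with positive probability the iterates in this network have three non-Wardrop rest points among their limit points.*

## 8 On the sharpness of the bound

**Theorem 8.1.** *Let the stepsizes satisfy (4) with $\theta<W$, and let $\eta>0$. If $\sigma$ is small enough, the network of Section 7 satisfies*
$$\mathrm{gap}\ge W\,\frac{W-\theta}{W+\theta}-\eta$$
*almost surely on the event $\Omega_\partial$, which has positive probability.*

The parameters are chosen so that $q$ stays near $\mathbf v_1$ for a long time, during which link 3 is slow. Near $\mathbf v_2$ link 3 is fast, and it returns to use as soon as it has climbed from the floor.

Fix a sample path as in Lemma 7.3. Call $[\tau_r,\tau_{r+1}]$ a *phase of type* $i_r$. The depth of the next link at the start of this phase is
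$$Y_r=-\log\max\{q_{i_r+1}[\tau_r],\delta[\tau_r]\}.$$
Then $Y_r\le\ell[\tau_r]$ and $Y_r\to\infty$.

By Lemma 7.3(ii), for each $\rho>0$ there is a $C$ such that, for all large $r$ and $\tau_r\le u\le v\le\tau_{r+1}$,
$$\big|G_j[v]-G_j[u]-B_{ji_r}(v-u)\big|\le\rho(v-u)+C .\tag{17}$$

**Lemma 8.1.** *With $i=i_r$, as $r\to\infty$,*
$$\lambda_iT_r\ge(1-o(1))\,Y_r,\qquad Y_{r+1}\ge(1-o(1))\min\{\mu_iT_r,\ \ell[\tau_{r+1}]\}.$$

**Proof:** Fix a small $\rho>0$. By Lemma 4.1 and (5), $|e_{v-1}|\le\delta[v]^{-\rho}$ for large $v$. Iterating (9), and using (10) and (17) with $\rho/2$, we get
$$q_j[\tau_{r+1}]\le Ce^{(B_{ji}+\rho)T_r}q_j[\tau_r]+C\sum_{v=\tau_r+1}^{\tau_{r+1}}e^{(B_{ji}+\rho)(\tau_{r+1}-v)-(1-\rho)\ell[v]} .\tag{18}$$
For $j=i+1$, since $\ell[v]\ge Y_r$, this gives
$$\tfrac12\le C(1+T_r)\,e^{(\lambda_i+\rho)T_r-(1-\rho)Y_r}.$$
The first claim follows.

For the second, put $U_r=\min\{\mu_iT_r,\ell[\tau_{r+1}]\}$, which tends to infinity. Uniformly for $v$ in the phase,
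$$\ell[v]+\mu_i(\tau_{r+1}-v)\ge(1-o(1))U_r .$$
Indeed, if $\mu_i>\theta$, then (5) shows that the left side is at least $\ell[\tau_{r+1}]$ for large $r$. If $\mu_i\le\theta$, then $\ell[v]\ge(1-o(1))\mu_i(v-\tau_r)$.

Take $j=i-1$ in (18), and put $\rho'=\max\{\rho,2\rho/\mu_i\}$. The term indexed by $v$ is at most
$$e^{-\rho(\tau_{r+1}-v)}\,e^{-(1-\rho'-o(1))U_r}.$$
Summing, and including the first term of (18), gives $q_{i-1}[\tau_{r+1}]\le Ce^{-(1-\rho'-o(1))U_r}$. Also $\delta[\tau_{r+1}]\le e^{-U_r}$. Since $i_{r+1}+1=i-1$ and $\rho$ is arbitrary, the second claim follows. □

**Lemma 8.2.** *If $\theta<W$, then $\ell[\tau_r]\le27\sigma W\,T_r$ for all late phases of type 1.*

**Proof:** Let $w_r=\ell[\tau_r]/Y_r\ge1$. By (5), $\ell[\tau_{r+1}]=\ell[\tau_r]+(\theta+o(1))T_r$. Lemma 8.1 therefore gives
$$w_{r+1}\le(1+o(1))\max\Big\{1,\ \frac{\lambda_iw_r+\theta}{\mu_i}\Big\},\qquad i=i_r .$$
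For $i=1,2,3$, the maximum is at most $2+2\sigma^2w_r$, $\ 2w_r/\sigma$ and $3w_r$, respectively. So for late phases of type 1,
$$w_{r+3}\le\frac{13}\sigma+13\sigma w_r\le\frac{13}\sigma+\frac{w_r}2 .$$
Thus $\limsup w_r\le26/\sigma$ along these phases. Finally, $\ell[\tau_r]=w_rY_r\le(1+o(1))\,w_r\,\sigma^2W\,T_r$. □

**Proof of Theorem 8.1:** Let $r\to\infty$ with $i_r=1$, and put $t=\tau_{r+2}$. Then $q_3[t]\ge\frac12$, so
$$\mathrm{gap}\ge\limsup\frac{G_2[t]-G_3[t]}t .$$
The function $G_2-G_3$ is $W$-Lipschitz. By (17), its average slope is $W+o(1)$ in phases of type 1, and $-\lambda_2+o(1)$ in phases of type 2.

*Case $\theta>0$.* By Lemma 8.2 and (5), $\tau_r\le(28\sigma W/\theta)\,\tau_{r+1}$ eventually. Apply Theorem 5.2 to link 3 on $[\tau_{r+1},\tau_{r+2}]$. This gives $(\lambda_2-o(1))T_{r+1}\le\theta\tau_{r+1}+o(t)$, and hence
$$T_{r+1}\le(\theta/\lambda_2+o(1))\,\tau_{r+1}.$$
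Consequently
$$G_2[t]-G_3[t]\ \ge\ -W\tau_r+WT_r-\lambda_2T_{r+1}-o(t)\ \ge\ \Big(W-\theta-\frac{56\sigma W^2}\theta-o(1)\Big)\tau_{r+1}.$$
For small $\sigma$ the bracket is positive. Dividing by $t=\tau_{r+1}+T_{r+1}$ gives
$$\mathrm{gap}\ge\frac{W-\theta-56\sigma W^2/\theta}{1+\theta/((1-\sigma)W)} .$$
The right side tends to $W(W-\theta)/(W+\theta)$ as $\sigma\to0$.

*Case $\theta=0$.* Let $T'$ be the total length of the phases of types 2 and 3 before $t$. Apply Theorem 5.2 to these phases, using link $i+1$ in a phase of type $i$. There are $o(t)$ phases, and $\lambda_2,\lambda_3\ge W/2$. Hence
$$\frac W2\,T'\le\sum_{s\le r+1,\ i_s\ne1}\ell[\tau_s]+o(t).$$
The term $s=r+1$ is $o(t)$ by (5). Every other term is at most the value of $\ell$ at the start of the next phase of type 1, and each such phase is used at most twice. By Lemma 8.2, the sum is at most $54\sigma Wt+o(t)$.

Thus $T'\le108\sigma t+o(t)$. Since $G_2[t]-G_3[t]\ge W(t-2T')-o(t)$, we get $\mathrm{gap}\ge W(1-216\sigma)$. □

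**Corollary 8.1.** *Fix $W>0$, $\epsilon\in(0,1)$, a time-out $N>W(1+\epsilon)/(1-\epsilon)$, and stepsizes satisfying (4). Consider the regular networks whose mean delays at each node differ by at most $W$.*

*(i) The smallest almost sure bound on the gap valid in all of them is $W(W-\theta)^+/(W+\theta)$.*

*(ii) Cesaro-Wardrop convergence holds almost surely in all of them if and only if $\theta\ge W$.*

**Proof:** Lemma 4.3 supplies (A2) and the invariance of the limiting measures. Apply Theorems 6.1 and 8.1. □

For $b(n)=c/(n+1)$, the constant in (i) is
$$W\,\frac{(2cW-1)^+}{2cW+1}.$$
For $b(n)=c(n+1)^{-\alpha}$ with $\frac12<\alpha<1$ it is $W$, the largest value the gap can take.

## 9 Concluding remarks

In regular networks, the stepsize determines which guarantee the randomized scheme offers. With $\theta\ge W$ it remembers the whole history of each link to first order, and it converges to the set of Cesaro-Wardrop equilibria. With $b(n)=c(n+1)^{-\alpha}$ and $\alpha<1$, it competes with slowly switching choices of link. It may then also use links whose average delay is almost as far from the minimum as possible.

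If only the Cesaro-Wardrop property is wanted, the randomization can be removed. When $\xi$ is deleted from (3), $q(0)$ is interior and $b(0)N<1$, the projection is never active. Taking logarithms then gives $\log q_j[t]=G_j[t]+o(t)$ under (A1), so the gap vanishes for every $\theta$. The bound $G_j[t]\le o(t)$ still excludes convergence to a non-Wardrop rest point.

Two questions remain. We have not derived (A2) from a packet-level model with unrelated counters, so our results for such networks are conditional on it when $\theta\le W$. We have also proved only that $\Omega_\partial$ has positive probability. We expect its probability to be one.

## References

[1] Y. Bakhtin, "Noisy heteroclinic networks," *Probability Theory and Related Fields*, vol. 150, pp. 1–42, 2011.

[2] M. Benaïm, "A dynamical system approach to stochastic approximations," *SIAM Journal on Control and Optimization*, vol. 34, pp. 437–472, 1996.

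[3] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, Springer, pp. 1–68, 1999.

[4] R. Berthier and L. Pillaud-Vivien, "Incremental learning in mirror flows," arXiv:2606.23198, 2026.

[5] V. S. Borkar and P. R. Kumar, "Dynamic Cesaro-Wardrop equilibration in networks," *IEEE Transactions on Automatic Control*, vol. 48, pp. 382–396, 2003. Our references to its numbering follow the manuscript of November 1, 2002.

[6] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, vol. 11, pp. 279–303, 1995.

[7] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, pp. 151–178, 1998.

[8] J. Hofbauer and L. A. Imhof, "Time averages, recurrence and transience in the stochastic replicator dynamics," *Annals of Applied Probability*, vol. 19, pp. 1347–1368, 2009.

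[9] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[10] J. Hofbauer, S. Sorin and Y. Viossat, "Time average replicator and best-reply dynamics," *Mathematics of Operations Research*, vol. 34, pp. 263–269, 2009.

[11] P. Mertikopoulos and A. L. Moustakas, "Balancing traffic in networks: Redundancy, learning and the effect of stochastic fluctuations," arXiv:0912.4012, 2009.

[12] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

[13] V. A. Pliss, "On a conjecture of Smale," *Differentsial'nye Uravneniya*, vol. 8, pp. 268–282, 1972.

[14] E. Stone and P. Holmes, "Random perturbations of heteroclinic attractors," *SIAM Journal on Applied Mathematics*, vol. 50, pp. 726–743, 1990.

[15] E. C. Zeeman, "Population dynamics from game theory," in *Global Theory of Dynamical Systems*, Lecture Notes in Mathematics 819, Springer, pp. 471–497, 1980.
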